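\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\Wu}{\mathcal W_{\rm u}}
\newcommand{\xu}{x_{\rm u}}
\newcommand{\xb}{x_{\rm bs}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}
\title{Deterring All Coalitions but One: Individually Rational Incentive Mechanisms for Noncooperative Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equilibrium installed by a regulator is of limited use if groups of agents can profitably leave it, or if some agents lose while the system approaches it. We address both issues for $n$-agent games with known smooth payoffs whose sum is strictly concave and attains its maximum. Transfers are continuous and budget balanced, and coalitions make no side payments. Yan, Ye, Ishii, and Hayakawa determined the largest social welfare attainable at an individually rational Pareto-efficient Nash equilibrium, a notion that guards against $n+1$ coalitions. We show that every target whose total payoff reaches the baseline total can be protected against $2^n-2$ of the $2^n-1$ coalitions, with the exception chosen freely. Protection against all coalitions is possible if and only if, in addition, some partial derivative of the total payoff vanishes at the target. Otherwise, we find the exact infimum of the gain left to the exceptional coalition. If that coalition has at least two members and the baseline does not maximize the total payoff, an explicit updating rule drives the pseudo-gradient dynamics to the target exponentially, for all initial states and unknown sensitivities. It keeps every agent at or above its baseline payoff at all times whenever the initial total payoff makes this possible. A Cournot market illustrates the welfare cost of removing the last coalition.
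\end{abstract}

\section{Introduction}
Markets and shared infrastructures are operated by agents who adjust their decisions in their own interest. A standard model of this adjustment is the pseudo-gradient dynamics \cite{Rosen}, whose equilibria can be poor from a social point of view. A regulator can move the equilibria by taxes and subsidies \cite{Alpcan}. Adaptive laws for doing so with limited information were developed in \cite{Ratliff,Maheshwari,Vasileiou}.

Such a regulator usually faces economic constraints. The transfers should finance themselves, and each agent should prefer the regulated system to a baseline. For resource allocation with private valuations, Garjani \emph{et al.} \cite{Garjani} constructed quadratic payments that meet both constraints at equilibrium. Yan and Hayakawa \cite{YH} gave sufficient conditions for continual Pareto improvement under a sustainable budget and a weighted welfare function. The closest work to ours is that of Yan, Ye, Ishii, and Hayakawa \cite{Yan}, who require an individually rational Pareto-efficient (IRPE) Nash equilibrium and a budget that balances at every state. Their Theorem~1 states that, for $n\geq3$, the best target maximizes the social welfare over the region $\cX$ where the total payoff is at least its baseline value. For $n=2$, one partial derivative of the total payoff must also vanish. Their Theorem~2 gives, for $n\geq3$, an adaptive linear-quadratic mechanism under which the state converges to the target and individual rationality holds in the limit.

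However, a Pareto-efficient Nash equilibrium is protected only against single agents and against the set of all agents. A pair may still gain by deviating together. Protection against every coalition is Aumann's strong equilibrium \cite{Aumann}, which generically fails at interior points of smooth games \cite{Dubey}. For a fixed game, one can instead minimize the gain from coalitional deviations \cite{Liu}. Here the game itself is being designed, so we ask a different question: against which coalitions can a balanced budget protect a given target, and can the agents be brought there without any of them falling below its baseline on the way?

We answer this question for smooth payoffs known to the regulator, continuous transfers, and coalitions without side payments. Unless stated otherwise, the total payoff is strictly concave and attains its maximum.
\begin{enumerate}
\item Theorem~\ref{thm:main} determines the implementable targets for \emph{every} family of coalitions. If the family omits even one coalition, they form all of $\cX$. If it omits none, they are the points of $\cX$ at which some partial derivative of the total payoff vanishes. For $n\geq3$, the number of coalitions guarded against thus rises from $n+1$ to $2^n-2$ with no loss of welfare. Both cases of \cite[Theorem~1]{Yan} follow.
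\item Theorem~\ref{thm:gain} gives the exact infimum of the gain that must be left to a coalition when full protection is impossible.
\item Theorem~\ref{thm:LQ} obtains protection against all coalitions but a prescribed one of size at least two, together with global convergence, within the linear-quadratic class of \cite{Yan}. It needs Lipschitz payoff gradients, but neither concavity nor adaptation.
\item Theorem~\ref{thm:IR} uses nonquadratic transfers to combine the same protection of the current equilibrium with exponential convergence and, from every initial state in $\cX$, individual rationality at \emph{all} times. No larger set of initial states is possible. The theorem assumes that the baseline does not already maximize the total payoff.
\end{enumerate}

Several ingredients have precedents. Letting one party absorb the marginal effects of the others is Holmstr\"om's budget-breaking idea \cite{Holmstrom}, and a cyclic arrangement of agents balances the budget in Walker's mechanism \cite{Walker}. Cycles of externalities are linked to Pareto improvements in \cite{Elliott}, and Nash equilibria of coordination games on acyclic digraphs are shown to be strong in \cite{Apt}. Our impossibility proof uses the fixed-point argument for variational inequalities \cite{HS}, and Theorem~\ref{thm:IR} rests on an ordinal potential in the sense of \cite{MS}. The model, the use of a reference signal, and the division of the surplus at the target are taken from \cite{Yan}.

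Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} characterizes the targets and analyzes the updating rules. Section~\ref{sec:app} treats a Cournot market, and Section~\ref{sec:con} concludes.

\emph{Notations}. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $e_j$ for the $j$th unit vector, $\nabla_j$ for $\partial/\partial x_j$, and $t_+$ for $\max\{t,0\}$. The subvector of $d$ indexed by $\cJ$ is $d_{\cJ}$. The probability simplex in $\R^n$ is $\Delta$, and $\Delta_+$ is the set of its points with all entries positive.

\section{Noncooperative Systems and Problem Formulation}\label{sec:model}
\subsection{System Description}
Let $\cI=\{1,\ldots,n\}$ with $n\geq2$. Agent $i$ chooses $x_i\in\R$ and has the payoff $f_i:\R^n\to\R$. The regulator knows these functions and evaluates states by a continuous social welfare function $\cW$. An \emph{incentive mechanism} is a tuple $y$ of continuous functions $y_i:\R^n\to\R$ with $\sum_iy_i(x)=0$ for all $x$. The effective payoffs $V_i:=f_i+y_i$ then satisfy
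\begin{equation}\label{budget}
\sum_{i\in\cI}V_i(x)=\Wu(x):=\sum_{i\in\cI}f_i(x),\qquad x\in\R^n.
\end{equation}
Conversely, continuous functions $V_i$ satisfying \eqref{budget} define a mechanism through $y_i=V_i-f_i$. We often specify mechanisms in this way.

Given a baseline state $\xb$, define the baseline payoffs, the surplus, and two regions by
\begin{gather*}
b_i:=f_i(\xb),\qquad U(x):=\Wu(x)-\Wu(\xb),\\
\cX:=\{x:U(x)\geq0\},\qquad
\cX_0:=\Big\{x\in\cX:\prod_{j\in\cI}\nabla_j\Wu(x)=0\Big\}.
\end{gather*}

\begin{assum}\label{as:conc}
Each $f_i$ is twice continuously differentiable, and $\Wu$ is strictly concave and has a maximizer $\xu$.
\end{assum}

\begin{assum}\label{as:lip}
Each $f_i$ is differentiable, and $\nabla f_i$ is globally Lipschitz with constant $L$.
\end{assum}

Assumption~\ref{as:lip} is used only in Theorem~\ref{thm:LQ}, where it replaces Assumption~\ref{as:conc}. Neither $\cW$ nor the individual payoffs need be concave. Under Assumption~\ref{as:conc}, the maximum of $U$ on the unit sphere around $\xu$ is smaller than $U(\xu)$. Concavity therefore gives constants $A,B>0$ with
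\begin{equation}\label{coercive}
U(x)\leq A-B\|x\|,\qquad x\in\R^n.
\end{equation}
In particular, $\cX$ and $\cX_0$ are compact. Both contain $\xu$.

\begin{defn}\label{def:block}
A \emph{coalition} is a nonempty set $\cS\subseteq\cI$. An \emph{$\cS$-deviation} from a state $r$ is a state $x\neq r$ with $x_j=r_j$ for $j\notin\cS$. The coalition \emph{blocks} $r$ if some $\cS$-deviation satisfies $V_i(x)\geq V_i(r)$ for all $i\in\cS$, with at least one strict inequality. It is \emph{deterred} at $r$ if it has a member $i$ such that $V_i(x)<V_i(r)$ for every $\cS$-deviation $x$.
\end{defn}

A state is a Nash equilibrium if no singleton blocks it, Pareto efficient if $\cI$ does not block it, and a \emph{strong Nash equilibrium} if no coalition blocks it. A deterred coalition does not block. Since the same member loses at every deviation, it cannot block by a lottery over deviations either.

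\subsection{Dynamic Agents}
The agents follow the pseudo-gradient dynamics
\begin{equation}\label{dyn}
\dot x_i(t)=\beta_i\nabla_iV_i(x(t)),\qquad i\in\cI,
\end{equation}
where the sensitivities $\beta_i>0$ are unknown to the regulator. The mechanism may have parameters that evolve in time. As in \cite{Yan}, the agents take the current parameters as given. Statements about equilibria and coalitions at time $t$ refer to the game with the parameters fixed at their values at time $t$.

\subsection{Motivations and Problem Statement}
The mechanisms of \cite{Yan} for $n\geq3$ secure Pareto efficiency by making the target $\hat x$ maximize $\sum_iw_iV_i$ for some $w\in\Delta_+$. To see what this leaves open, let $n=3$, let $\hat x\in\cX\setminus\cX_0$, and put $G_{ij}:=\nabla_jV_i(\hat x)$. The Nash condition gives $G_{jj}=0$. For distinct $i,j,l$, we then have
\[
G_{ij}+G_{lj}=\nabla_j\Wu(\hat x)\neq0,\qquad w_iG_{ij}+w_lG_{lj}=0,
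\]
so every off-diagonal $G_{ij}$ is nonzero. If agents $i$ and $j$ move by $\epsilon G_{ji}$ and $\epsilon G_{ij}$, they gain $\epsilon G_{ij}^2+o(\epsilon)$ and $\epsilon G_{ji}^2+o(\epsilon)$, respectively. Hence \emph{every pair} blocks the target. In addition, a guarantee on limiting payoffs allows an agent to suffer losses before the limit is approached. These observations suggest the following notions.

\begin{defn}
A mechanism is \emph{individually rational at $x$} if $V_i(x)\geq b_i$ for all $i\in\cI$. It is \emph{uniformly individually rational} if this holds at every $x\in\cX$. For a family $\cF$ of coalitions, a state $\hat x$ is \emph{$\cF$-implementable} if there is a mechanism that is individually rational at $\hat x$ and under which no coalition in $\cF$ blocks $\hat x$.
\end{defn}

By \eqref{budget}, no mechanism is individually rational at a state outside $\cX$; this is \cite[Lemma~1]{Yan}. The IRPE requirement is the case $\cF=\{\{1\},\ldots,\{n\},\cI\}$.

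\subsubsection*{Problem}
i) For every family $\cF$, find the $\cF$-implementable states and the largest social welfare among them. ii) Design mechanisms under which \eqref{dyn} converges to such a state while individual rationality holds along the whole trajectory.

\section{Achieving Social Welfare Maximization Under Coalitional Constraints}\label{sec:main}
Throughout this section, $\eta\in\Delta_+$ is a vector of surplus shares. For a reference state $r$, we write
\begin{equation}\label{notation}
d:=x-r,\qquad g:=\nabla U(r),\qquad R(x):=U(x)-U(r)-g\T d.
\end{equation}
Under Assumption~\ref{as:conc}, $R(x)<0$ for $x\neq r$.

\subsection{Characterization of Optimal Target States}
\subsubsection{Necessary Condition for Strong Equilibrium}
Let
\[
\gamma_j(r):=\max_{x_j\in\R}U(x_j,r_{-j})-U(r)
\]
be the largest increase of the total payoff that agent $j$ can produce alone. Under Assumption~\ref{as:conc}, the maximum exists, and $\gamma_j(r)=0$ if and only if $\nabla_j\Wu(r)=0$. The first lemma finds a deviation in which those who move are among those who gain the most.

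\begin{lemma}\label{lem:fixed}
Suppose that Assumption~\ref{as:conc} holds. For every mechanism and every state $r$, there are $p\in\Delta$ and a state $x$, with $x_j=r_j$ whenever $p_j=0$, such that the gains $\phi_i:=V_i(x)-V_i(r)$ satisfy
\begin{equation}\label{fixed}
\sum_{i\in\cI}\phi_i\geq\sum_{j\in\cI}p_j\gamma_j(r),\qquad
\phi_i=\max_{l\in\cI}\phi_l\ \text{ whenever }p_i>0.
\end{equation}
In particular, each member of $\{i:p_i>0\}$ gains at least $\min_j\gamma_j(r)/n$.
\end{lemma}

\begin{proof}
Let $x^j$ agree with $r$ outside coordinate $j$ and satisfy $U(x^j)=U(r)+\gamma_j(r)$. For $p\in\Delta$, set $x(p):=\sum_jp_jx^j$ and $\phi_i(p):=V_i(x(p))-V_i(r)$. Then $x_j(p)=r_j$ if $p_j=0$. The first relation in \eqref{fixed} holds for every $p$, by \eqref{budget} and the concavity of $U$.

Let $P$ be the Euclidean projection onto $\Delta$. The map $p\mapsto P(p+\phi(p))$ is continuous, so it has a fixed point $p$ by Brouwer's theorem. This point satisfies $\phi(p)\T(q-p)\leq0$ for all $q\in\Delta$. Thus $p$ maximizes the linear function $q\mapsto\phi(p)\T q$ over $\Delta$, which is the second relation. The last assertion follows from $n\max_l\phi_l\geq\sum_l\phi_l$.
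\end{proof}

\subsubsection{Sufficient Structure for Deterrence}
A balanced budget forces someone to receive the effect of $x_j$ on the total payoff. We assign its first-order part to a single \emph{recipient} $\pi(j)$. Given $\cC\subseteq\cI$, define $\pi:\cJ\to\cI$ as follows.
\begin{itemize}
\item If $\cC\neq\emptyset$, choose $k\in\cC$ and set $\cJ:=\cI$. Let $\pi$ permute $\cC$ in a single cycle, and let $\pi(j):=k$ for $j\notin\cC$.
\item If $\cC=\emptyset$, choose $k\in\cI$, set $\cJ:=\cI\setminus\{k\}$, and let $\pi(j):=k$ for $j\in\cJ$.
\end{itemize}
The sets $\cN_i:=\{j\in\cJ:\pi(j)=i\}$ are disjoint and have union $\cJ$. If $|\cC|\neq1$, then $i\notin\cN_i$ for all $i$.

\begin{lemma}\label{lem:veto}
Every coalition $\cS\neq\cC$ has a member $i$ with $\cN_i\cap\cS=\emptyset$.
\end{lemma}

\begin{proof}
Otherwise $\cS\subseteq\pi(\cS\cap\cJ)$. Counting elements gives $\cS\subseteq\cJ$ and $\pi(\cS)=\cS$, so $\cS$ is a union of cycles of $\pi$. But $\pi$ has no cycle if $\cC=\emptyset$, and its only cycle is $\cC$ otherwise.
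\end{proof}

We call such a member a \emph{veto agent} of $\cS$.

\subsubsection{Optimal Target States}
The two lemmas lead to the main characterization.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{as:conc} holds, and let $\cF$ be a family of coalitions.

(a) For every $\hat x\in\cX$ and every coalition $\cC$, some mechanism is individually rational at $\hat x$ and deters there all $2^n-2$ coalitions other than $\cC$. Hence, if $\cF$ omits at least one coalition, the set of $\cF$-implementable states is $\cX$, and the maximum attainable social welfare is $\max_{x\in\cX}\cW(x)$.

(b) If $\cF$ contains all coalitions, the set of $\cF$-implementable states is $\cX_0$, and the maximum attainable social welfare is $\max_{x\in\cX_0}\cW(x)$. At each state of $\cX_0$, some individually rational mechanism deters all coalitions. At each state of $\cX\setminus\cX_0$, every mechanism leaves a coalition whose members can all gain strictly.
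\end{thm}

\begin{proof}
Let either $\hat x\in\cX$ and $\cC\neq\emptyset$, or $\hat x\in\cX_0$ and $\cC=\emptyset$. In the second case, choose $k$ with $\nabla_k\Wu(\hat x)=0$. With $r=\hat x$ in \eqref{notation}, define
\begin{equation}\label{static}
V_i(x):=b_i+\eta_iU(\hat x)+\eta_iR(x)+\sum_{j\in\cN_i}g_jd_j.
\end{equation}
In both cases $\sum_{j\in\cJ}g_jd_j=g\T d$, so \eqref{budget} holds. Also, $V_i(\hat x)=b_i+\eta_iU(\hat x)\geq b_i$. Let $\cS\neq\cC$, and let $i$ be a veto agent of $\cS$. At every $\cS$-deviation the last sum in \eqref{static} vanishes, and so
\[
V_i(x)-V_i(\hat x)=\eta_iR(x)<0.
\]
This proves the assertions on deterrence.

No state outside $\cX$ is implementable. If $\hat x\in\cX\setminus\cX_0$, then all $\gamma_j(\hat x)$ are positive, and Lemma~\ref{lem:fixed} gives a coalition whose members all gain strictly. The maxima exist because $\cX$ and $\cX_0$ are nonempty and compact.
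\end{proof}

\begin{rem}
The IRPE family contains all coalitions exactly when $n=2$. Thus Theorem~\ref{thm:main} yields both parts of \cite[Theorem~1]{Yan}, and it identifies the extra constraint for two agents as the condition for a strong equilibrium. Its necessity is obtained here without differentiability of the transfers. For $n\geq3$, any choice with $2\leq|\cC|\leq n-1$ gives an IRPE mechanism. The regulator can take for $\cC$ a group whose members are unable to coordinate, if there is one.
\end{rem}

When some coalition must block, it is natural to make its gain small. Define
\[
\Gamma(y):=\max_{\cS}\ \sup_{x}\ \min_{i\in\cS}\,[V_i(x)-V_i(\hat x)],
\]
where $\cS$ ranges over the coalitions and $x$ over the $\cS$-deviations from $\hat x$.

\begin{thm}\label{thm:gain}
Suppose that Assumption~\ref{as:conc} holds, let $\hat x\in\cX\setminus\cX_0$, and consider the mechanisms that are individually rational at $\hat x$.

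(a) The minimum of $\Gamma(y)$ over these mechanisms is $\frac1n\min_{j\in\cI}\gamma_j(\hat x)$.

(b) For each coalition $\cC$, the infimum of $\Gamma(y)$ over those under which no coalition other than $\cC$ blocks $\hat x$ is $\frac1{|\cC|}\min_{j\in\cC}\gamma_j(\hat x)$.
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Updating Rules of Incentive Functions}
\subsubsection{Linear-Quadratic Incentives}
The transfers defined by \eqref{static} involve the full payoff functions. We first show that their values and gradients at the reference state are enough. For $|\cC|\geq2$ and $M>0$, let
\begin{equation}\label{LQ}
y_i(x):=b_i+\eta_iU(r)-f_i(r)-\nabla f_i(r)\T d-\frac M2\|d\|^2
+\sum_{j\in\cN_i}\Big(g_jd_j+\frac{nM}2d_j^2\Big).
\end{equation}
The Hessian of $y_i$ is constant and diagonal, with $i$th diagonal entry $-M$. Hence \eqref{LQ} belongs to the class used in \cite{Yan}.

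\begin{thm}\label{thm:LQ}
Suppose that Assumption~\ref{as:lip} holds. Let $\hat x\in\cX$, $|\cC|\geq2$, and $\mu:=M-\sqrt nL>0$, and let $r(t)$ be any continuous signal converging to $\hat x$. Then \eqref{LQ} is budget balanced and has the following properties.

(a) At each time $t$, the state $r(t)$ is the unique Nash equilibrium, and every coalition other than $\cC$ is deterred at $r(t)$.

(b) For all initial states and sensitivities, $x(t)\to\hat x$ and $V_i(x(t))\to b_i+\eta_iU(\hat x)\geq b_i$. If $r(t)\equiv\hat x$, then, with $\underline\beta:=\min_i\beta_i$ and $\overline\beta:=\max_i\beta_i$,
\[
\|x(t)-\hat x\|\leq(\overline\beta/\underline\beta)^{1/2}e^{-\mu\underline\beta t}\|x(0)-\hat x\|.
\]
\end{thm}

\begin{proof}
When \eqref{LQ} is summed over $i$, the constant, linear, and quadratic terms cancel separately. If $i$ is a veto agent of $\cS\neq\cC$ and $x$ is an $\cS$-deviation from $r$, then
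\[
V_i(x)-V_i(r)=f_i(x)-f_i(r)-\nabla f_i(r)\T d-\frac M2\|d\|^2\leq-\frac{M-L}2\|d\|^2<0.
\]
In particular, $r$ is a Nash equilibrium. Define $H_i(x):=\nabla_if_i(x)-Mx_i$. Since $i\notin\cN_i$, we have $\nabla_iV_i(x)=H_i(x)-H_i(r)$. The map $(\nabla_if_i)_{i\in\cI}$ is $\sqrt nL$-Lipschitz, so
\[
(x-x')\T(H(x)-H(x'))\leq-\mu\|x-x'\|^2.
\]
Thus $H$ is injective, and there is no other Nash equilibrium.

The vector field in \eqref{dyn} is globally Lipschitz in $x$, so solutions exist for all $t\geq0$. With $z:=x-\hat x$ and $Z:=\sum_iz_i^2/\beta_i$, we obtain
\[
\dot Z\leq-2\mu\|z\|^2+2\|z\|\,\|H(r)-H(\hat x)\|
\leq-\mu\underline\beta Z+\mu^{-1}\|H(r)-H(\hat x)\|^2.
\]
The last term tends to zero, and hence so does $Z$. The limits of the payoffs follow from \eqref{LQ}. If $r\equiv\hat x$, the first inequality gives $\dot Z\leq-2\mu\underline\beta Z$, which yields the stated bound.
\end{proof}

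One may take for $r(t)$ the primal-dual signal of \cite{Yan} whenever it converges. The adaptive feedforward law and the matrix inequalities of \cite[Theorem~2]{Yan} are then replaced by the scalar condition $M>\sqrt nL$. Like that theorem, Theorem~\ref{thm:LQ} guarantees individual rationality only in the limit. The next result describes two obstacles to a uniform guarantee.

\begin{prop}\label{prop:obst}
Suppose that Assumption~\ref{as:conc} holds and $\xb\neq\xu$.

(a) If all $f_i$ and $y_i$ are polynomials of degree at most two and the mechanism is uniformly individually rational, then no state in $\cX\setminus\cX_0$ is a Nash equilibrium.

(b) Let $U(\hat x)=0$. A mechanism that is individually rational at $\hat x$ and makes $\hat x$ Pareto efficient violates individual rationality at every state with $U(x)>0$.
\end{prop}

\begin{proof}
(a) On the ellipsoid $\{U=0\}$, the functions $V_i-b_i$ are nonnegative and sum to zero, so they vanish. A polynomial of degree at most two that vanishes on the unit sphere is a multiple of $1-\|z\|^2$, as one sees by separating its odd and even parts. After an affine change of variables, this gives $V_i-b_i=\rho_iU$ with $\sum_i\rho_i=1$. Some $\rho_k$ is nonzero, and every Nash equilibrium satisfies $\nabla_kU=0$.

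(b) We have $V_i(\hat x)=b_i$ for all $i$. An individually rational state with $U(x)>0$ would Pareto dominate $\hat x$.
\end{proof}

Thus a general uniformly individually rational design has to leave the linear-quadratic class, and no time-invariant design makes a target with zero surplus Pareto efficient. Such targets are not exceptional: they are the optimal ones in the agent priority paradox of \cite{Yan}.

\subsubsection{Surplus Sharing for Uniform Individual Rationality}
From now on, suppose that Assumption~\ref{as:conc} holds, $\xb\neq\xu$, and $|\cC|\neq1$. Put
\[
\bar s:=U(\xu)>0,\qquad \kappa:=\frac{\max_{x\in\cX}\|\nabla U(x)\|^2}{\min_i\eta_i}>0.
\]
Let $r$ be a reference state with $s:=U(r)>0$, and with $g_k=0$ if $\cC=\emptyset$. Define
\begin{equation}\label{claims}
a_i(x):=\sum_{j\in\cN_i}\Big(g_jd_j+\frac\kappa s d_j^2\Big),\qquad
a(x):=\sum_{i\in\cI}a_i(x)=g\T d+\frac\kappa s\|d_{\cJ}\|^2.
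\end{equation}
The proposed mechanism is
\begin{equation}\label{share}
V_i(x):=b_i+\eta_is\,\theta(x)+\theta(x)_+^2\,a_i(x),
\end{equation}
where $\theta(x)\leq1$ is determined by the budget equation
\begin{equation}\label{theta}
s\theta+\theta_+^2a(x)=U(x).
\end{equation}
The terms $a_i$ carry the recipient structure, and the factor $\theta_+^2$ switches them off as the surplus runs out. Solving \eqref{theta} gives the formula $\theta=2U/(s+\sqrt{s^2+4aU_+})$.

\begin{lemma}\label{lem:share}
Equation \eqref{theta} has a unique solution $\theta(x)\leq1$, and $\theta(x)=1$ if and only if $x=r$. The function $\theta$ is continuously differentiable, and \eqref{share} is a mechanism with the following properties.

(a) The numbers $V_i(x)-b_i$, $\theta(x)$, and $U(x)$ have the same sign.

(b) With $D_i:=\eta_is+2\theta_+a_i$ and $D:=\sum_iD_i$, we have $D_i\geq\eta_is/2$ and
\begin{equation}\label{grad}
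D\nabla\theta=\nabla U-\theta_+^2\nabla a,\qquad
\nabla_iV_i=D_i\nabla_i\theta,\qquad
D\,\|\nabla\theta\|\,\|d\|\geq s(1-\theta).
\end{equation}

(c) Every coalition other than $\cC$ is deterred at $r$, and $r$ is the unique Nash equilibrium.
\end{lemma}

\begin{proof}
Completing squares and using $r\in\cX$, we get
\begin{equation}\label{alow}
a_i\geq-\frac{s\|g\|^2}{4\kappa}\geq-\frac{\eta_is}4,\qquad a\geq-\frac s4.
\end{equation}
Hence $\vartheta\mapsto s\vartheta+\vartheta_+^2a$ has a positive derivative on $(-\infty,2)$. It tends to $-\infty$ as $\vartheta\to-\infty$, and its value $s+a$ at $\vartheta=1$ satisfies
\begin{equation}\label{gap}
s+a(x)-U(x)=-R(x)+\frac\kappa s\|d_{\cJ}\|^2\geq0,
\end{equation}
with equality only at $x=r$. This proves the first sentence, and the implicit function theorem gives continuous differentiability. Summing \eqref{share} and using \eqref{theta} gives \eqref{budget}.

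(a) We have $V_i-b_i=\theta(\eta_is+\theta_+a_i)$, and the second factor is positive by \eqref{alow}. The sum of these numbers over $i$ is $U$.

(b) The bound on $D_i$ follows from \eqref{alow}. Differentiating \eqref{theta} gives the first identity. The second holds because $a_i$ does not depend on $x_i$. For the inequality, fix $x$ and consider the concave function $z\mapsto U(z)-\theta(x)_+^2a(z)$. It equals $s\theta(x)$ at $x$ and $s$ at $r$, and its gradient at $x$ is $D\nabla\theta(x)$. Thus $D\nabla\theta(x)\T(r-x)\geq s(1-\theta(x))$.

(c) If $i$ is a veto agent of $\cS\neq\cC$ and $x$ is an $\cS$-deviation, then $a_i(x)=0$. Hence $V_i(x)-V_i(r)=\eta_is(\theta(x)-1)<0$. Since $|\cC|\neq1$, the state $r$ is a Nash equilibrium. By \eqref{grad}, any Nash equilibrium has $\nabla\theta=0$, hence $\theta=1$, and so equals $r$.
\end{proof}

\subsubsection{Reference Signal}
We consider two cases:
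\begin{enumerate}
\item[(i)] $\hat x\in\cX$ and $|\cC|\geq2$;
\item[(ii)] $\hat x\in\cX_0$, $\cC=\emptyset$, $\nabla_k\Wu(\hat x)=0$, and $\nabla^2\Wu$ is negative definite everywhere.
\end{enumerate}
In case (i), let $r(\sigma):=(1-\sigma)\hat x+\sigma\xu$ for $\sigma\in[0,1]$. In case (ii), replace the $k$th coordinate of this point by the maximizer of $U$ over that coordinate, so that $\nabla_kU(r(\sigma))=0$. In both cases $r(0)=\hat x$ and $r(\cdot)$ is continuously differentiable; in case (ii) this follows from the implicit function theorem. By concavity, $s(\sigma):=U(r(\sigma))$ satisfies
\begin{equation}\label{slow}
\bar s\geq s(\sigma)\geq(1-\sigma)U(\hat x)+\sigma\bar s\geq\max\{U(\hat x),\sigma\bar s\}.
\end{equation}
The regulator applies \eqref{share} with $r=r(\sigma(t))$, where
\begin{equation}\label{update}
\dot\sigma=-\sigma\,(2\theta(x)-1)_+,\qquad \sigma(0)\in(0,1].
\end{equation}
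Here $\theta$ depends on $\sigma$ through $r$. The reference advances only when the agents are close to it, which is why no bound on the sensitivities is needed. Like the adaptive parameter in \cite{Yan}, $\sigma$ depends on the agents' state only through an integrator. If $U(\hat x)>0$, we also allow $\sigma(0)=0$, which gives a time-invariant mechanism with $r=\hat x$.

\subsubsection{Stability Analysis}
We can now state the main dynamic result.

\begin{thm}\label{thm:IR}
Suppose that Assumption~\ref{as:conc} holds and $\xb\neq\xu$, and consider case (i) or (ii). For every $x(0)\in\R^n$ and all sensitivities $\beta_i>0$, the closed loop \eqref{dyn}, \eqref{share}, \eqref{update} has a unique solution on $[0,\infty)$, with the following properties.

(a) At each time $t$, the mechanism is budget balanced and uniformly individually rational. Its unique Nash equilibrium is $r(\sigma(t))$, and every coalition other than $\cC$ is deterred there.

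(b) There is a finite $T_0$ such that $V_i(x(t))>b_i$ for all $i\in\cI$ and $t>T_0$. If $x(0)\in\cX$, one can take $T_0=0$, and individual rationality holds for all $t\geq0$.

(c) Both $x(t)$ and $r(\sigma(t))$ converge to $\hat x$ exponentially, and $V_i(x(t))\to b_i+\eta_iU(\hat x)$. The constants in the exponential bounds may depend on the sensitivities and the initial condition.
\end{thm}

\begin{proof}
First, we prove existence and assertions (a) and (b). Wherever $s(\sigma)>0$, the implicit function theorem shows that $\theta$ is continuously differentiable in $(x,\sigma)$. By \eqref{grad}, the closed-loop vector field is locally Lipschitz there. Since $\theta\leq1$, we have $\sigma(0)e^{-t}\leq\sigma(t)\leq\sigma(0)$. By \eqref{slow}, $s$ is therefore bounded away from zero on bounded time intervals.

Where $U(x)\leq0$, we have $\theta_+=0$, and \eqref{grad} gives $\nabla_iV_i=\eta_i\nabla_iU$. Consequently,
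\begin{equation}\label{Udot}
\frac{\rm d}{{\rm d}t}U(x(t))=\sum_{i\in\cI}\beta_i\eta_i(\nabla_iU)^2>0\qquad\text{whenever }U(x(t))\leq0,
\end{equation}
because the only critical point of $U$ is $\xu$. Thus $x(t)$ stays in the compact set $\Omega:=\{x:U(x)\geq\min\{U(x(0)),0\}\}$, and the solution is global. The sum in \eqref{Udot} has a positive minimum on $\Omega\cap\{U\leq0\}$. So $x(t)$ first belongs to $\cX$ at some finite time $T_0$, and \eqref{Udot} gives $U(x(t))>0$ for $t>T_0$. Lemma~\ref{lem:share} now yields (a) and (b).

Second, we show that $\theta$ eventually stays above $1/2$. Along the solution,
\begin{equation}\label{thetadot}
\dot\theta=\sum_{i\in\cI}\beta_iD_i(\nabla_i\theta)^2+\frac{\partial\theta}{\partial\sigma}\dot\sigma.
\end{equation}
When $\theta\leq1/2$, we have $\dot\sigma=0$ and, by \eqref{grad}, $\nabla\theta\neq0$, so that $\dot\theta>0$. Suppose that $\theta\leq1/2$ for all $t\geq0$. Then $\sigma$ is constant, and $x(t)$ stays in a compact set on which the sum in \eqref{thetadot} has a positive minimum. This is impossible. Hence $\theta>1/2$ at some time $T$. Since $\dot\theta>0$ whenever $\theta=1/2$, the inequality persists for all $t\geq T$.

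Third, we estimate both terms of \eqref{thetadot} for $t\geq T$. Put $E:=1-\theta\in[0,1/2)$. The letter $c$ denotes positive constants that do not depend on $x$ or $\sigma$ and may change from line to line. Note that $x,r\in\cX$, and that $r$, $g$, $s$ and their derivatives $r'$, $g'$, $s'$ with respect to $\sigma$ are bounded on $[0,1]$.

By \eqref{theta} and concavity, $\theta^2a\leq U(x)\leq s+g\T d$. Substituting \eqref{claims} and using $g\T d=g_{\cJ}\T d_{\cJ}$, we find
\[
\frac\kappa4\Big(\frac{\|d_{\cJ}\|}s\Big)^2\leq1+\|g\|\frac{\|d_{\cJ}\|}s.
\]
It follows that
\begin{equation}\label{scale}
\|d_{\cJ}\|\leq cs,\qquad |a|\leq cs,\qquad s/2\leq D\leq cs.
\end{equation}
The middle expression in \eqref{gap} is at least $\|d\|^2/c$. In case (i) this holds because $\cJ=\cI$ and $s\leq\bar s$. In case (ii) it holds because $\nabla^2U$ is uniformly negative definite on the compact convex set $\cX$. On the other hand, \eqref{theta} gives $s+a-U=E\,[s+(1+\theta)a]\leq csE$. Hence
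\begin{equation}\label{dist}
\|d\|^2\leq csE.
\end{equation}
Combining \eqref{scale} and \eqref{dist} with the inequality in \eqref{grad}, we obtain $\|\nabla\theta\|^2\geq E/(cs)$; this is trivial if $E=0$. Since $D_i\geq\eta_is/2$, the sum in \eqref{thetadot} is at least $c_1E$ for some constant $c_1>0$.

For the other term, differentiating \eqref{theta} and \eqref{claims} at fixed $x$ gives
\[
D\frac{\partial\theta}{\partial\sigma}=-s'\theta-\theta^2\Big((g')\T d-g\T r'-\frac{2\kappa}s d_{\cJ}\T r'_{\cJ}-\frac{\kappa s'}{s^2}\|d_{\cJ}\|^2\Big).
\]
The right-hand side is bounded, by \eqref{scale} and the compactness of $\cX$. Thus $|\partial\theta/\partial\sigma|\leq c_2/s$ for some constant $c_2>0$. We conclude that, for $t\geq T$,
\begin{equation}\label{compare}
\dot E\leq-c_1E+c_2\frac\sigma s(1-2E),\qquad \dot\sigma=-\sigma(1-2E).
\end{equation}

Finally, we prove (c). By \eqref{slow}, $\sigma/s\leq1/\bar s$. With $c_3:=c_2/\bar s$, \eqref{compare} gives $\dot E\leq c_3-(c_1+2c_3)E$. Therefore
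\[
E(t)\leq\max\Big\{E(T),\frac{c_3}{c_1+2c_3}\Big\}<\frac12,\qquad t\geq T.
\]
By \eqref{compare}, $\sigma(t)$ decays exponentially, and so does $\|r(\sigma(t))-\hat x\|\leq c\sigma(t)$.

If $U(\hat x)=0$, then $s\leq c\sigma$, and \eqref{dist} shows that $d$ decays exponentially. In this case $0\leq V_i(x(t))-b_i\leq U(x(t))\to0$. If $U(\hat x)>0$, then \eqref{slow} and \eqref{compare} give $\dot E\leq-c_1E+c_2\sigma/U(\hat x)$. Hence $E$ decays exponentially, and so does $d$ by \eqref{dist}. In this case $\theta\to1$, $a_i\to0$, and $s\to U(\hat x)$, and the limits of the payoffs follow from \eqref{share}.
\end{proof}

\begin{rem}
Let $n\geq3$ and $2\leq|\cC|\leq n-1$, and let $\hat x$ maximize $\cW$ over $\cX$. Then Theorem~\ref{thm:IR} attains the limiting welfare and payoffs of \cite[Theorem~2]{Yan} with a mechanism that is IRPE at every instant. If the system starts at $\xb$, all agents are strictly above their baselines at every $t>0$. We do not claim that the payoffs increase monotonically, as they do under the conditions of \cite{YH}.
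\end{rem}

\begin{rem}
If $U(\hat x)=0$, the coefficient $\kappa/s$ in \eqref{claims} grows without bound, and the equilibrium statement concerns $r(\sigma(t))$ rather than a limiting game. By Proposition~\ref{prop:obst}(b), no uniformly individually rational limiting game could make $\hat x$ Pareto efficient. The payments themselves stay bounded on $\cX$, where $0\leq V_i-b_i\leq\bar s$.
\end{rem}

\section{Application to an Economic System}\label{sec:app}
Consider a symmetric variant of the Cournot market with pollution studied in \cite{Yan}. Firm $i$ produces the quantity $x_i$ and earns
\[
f_i(x)=x_i\Big(\alpha-x_i-\delta\sum_{j\neq i}x_j\Big),\qquad\alpha>0,\quad 0<\delta<1.
\]
Put $\nu:=\delta(n-1)$ and $Q:=(1-\delta)I+\delta\mathbf 1\mathbf 1\T$. Then $\Wu(x)=\alpha\mathbf 1\T x-x\T Qx$, and both assumptions hold. We take the unregulated Nash equilibrium as the baseline, so that
\[
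\xb=\frac{\alpha}{2+\nu}\mathbf 1,\qquad \xu=\frac{\alpha}{2(1+\nu)}\mathbf 1.
\]
Let $\cW(x)=\Wu(x)-\omega\mathbf 1\T x$, where the marginal damage satisfies $0<\omega\leq\alpha\nu/(2+\nu)$. The maximizer of $\cW$ is $\hat x=\xu-\frac{\omega}{2(1+\nu)}\mathbf 1$, and the bound on $\omega$ says exactly that $\hat x\in\cX$. Since $\nabla\Wu(\hat x)=\omega\mathbf 1$, we have $\gamma_j(\hat x)=\omega^2/4$ for all $j$. By Theorem~\ref{thm:main}, all coalitions but one can be deterred at $\hat x$, and no mechanism makes $\hat x$ a strong equilibrium.

\subsubsection*{Discussion on the cost of the last coalition}
With $d=x-\hat x$, we have $\cW(x)=\cW(\hat x)-d\T Qd$, and the condition $\nabla_k\Wu(x)=0$ reads $e_k\T Qd=\omega/2$. Since $e_k\T Qe_k=1$, the Cauchy--Schwarz inequality gives $d\T Qd\geq\omega^2/4$. Equality holds at $\hat x+\frac\omega2e_k$, which belongs to $\cX_0$. As $\cW(\hat x)-\cW(\xu)=n\omega^2/(4(1+\nu))$, we obtain
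\[
\frac{\max_{\cX}\cW-\max_{\cX_0}\cW}{\max_{\cX}\cW-\cW(\xu)}=\delta+\frac{1-\delta}n.
\]
For close substitutes, removing the last coalition thus costs almost all of the welfare that regulation adds to joint profit maximization, whereas deterring the other $2^n-2$ costs none.

For instance, let $n=4$, $\delta=2/3$, $\alpha=12$, and $\omega=3$. Then $\xb=3\cdot\mathbf 1$, $\xu=2\cdot\mathbf 1$, and $\hat x=1.5\cdot\mathbf 1$, with social welfare $0$, $24$, and $27$, respectively. Fourteen of the fifteen coalitions can be deterred at welfare $27$, while the best strong equilibrium has welfare $24.75$. By Theorem~\ref{thm:gain}, if the exceptional coalition consists of three firms, the infimum of the gain that they can all secure is $0.75$. With equal shares and $x(0)=\xb$, the mechanism of Theorem~\ref{thm:IR} takes each effective payoff from $9$ to $11.25$ and keeps it above $9$ at all positive times.

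\section{Conclusion}\label{sec:con}
For smooth games whose total payoff is strictly concave and attains its maximum, we determined which targets continuous balanced transfers can protect against any given family of coalitions. Only the family of all coalitions imposes a restriction beyond individual rationality. We also gave linear-quadratic incentives that deter all coalitions but one, and a surplus-sharing rule that adds individual rationality along every trajectory starting in $\cX$. The analysis assumes known payoffs, myopic adjustment, and no side payments within coalitions. Relaxing these assumptions is left for future work.

\appendix[Proof of Theorem~\ref{thm:gain}]
Write $\gamma_j=\gamma_j(\hat x)>0$, and use \eqref{notation} with $r=\hat x$. Continuous functions $\phi_i$ with $\phi_i(\hat x)=0$ and $\sum_i\phi_i=U-U(\hat x)$ define a mechanism $V_i=b_i+\eta_iU(\hat x)+\phi_i$ that is individually rational at $\hat x$. For the upper bounds, it therefore suffices to specify such gains $\phi_i$.

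(a) The lower bound is Lemma~\ref{lem:fixed}. For the upper bound, let $k$ minimize $\gamma_k$, and put $h(x):=U(x_k,\hat x_{-k})-U(\hat x)\leq\gamma_k$. Define
\[
\phi_i:=\frac hn\quad(i\neq k),\qquad \phi_k:=U-U(\hat x)-\frac{n-1}n\,h.
\]
An agent $i\neq k$ never gains more than $\gamma_k/n$. The only coalition without such an agent is $\{k\}$, and at its deviations $\phi_k=h/n\leq\gamma_k/n$.

(b) Suppose that no coalition other than $\cC$ blocks $\hat x$, and take $p$, $x$, and $\phi$ from Lemma~\ref{lem:fixed}. The coalition $\{i:p_i>0\}$ blocks, so it equals $\cC$. Every $l\notin\cC$ has $\phi_l<0$, since otherwise $\cC\cup\{l\}$ would block by the same deviation. By \eqref{fixed}, each $i\in\cC$ then satisfies
\[
|\cC|\,\phi_i\geq\sum_{l\in\cI}\phi_l\geq\min_{j\in\cC}\gamma_j.
\]
This is the lower bound.

For the upper bound, label the agents so that $\cC=\{1,\ldots,m\}$ and $\gamma_1=\min_{j\in\cC}\gamma_j$. Choose the cycle $\pi(j)=j+1$ for $j<m$ and $\pi(m)=1$. Choose $\eta\in\Delta_+$ with $\sum_{i\in\cC}\eta_i=1-\epsilon$, where $\epsilon>0$ is small, or $\epsilon=0$ if $m=n$. Let $M_1:=0$ and $M_j:=M>0$ for $j\neq1$, and define
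\[
\phi_i(x):=\eta_iR(x)-M_id_i^2+\sum_{j\in\cN_i}(g_jd_j+M_jd_j^2).
\]
These functions sum to $U-U(\hat x)$. At every deviation of a coalition $\cS\neq\cC$, its veto agent has $\phi_i\leq\eta_iR<0$. Thus all such coalitions are deterred.

Now let $x$ be a $\cC$-deviation at which all members of $\cC$ gain strictly. Then
\begin{equation}\label{sumC}
0<\sum_{i\in\cC}\phi_i(x)=(1-\epsilon)[U(x)-U(\hat x)]+\epsilon g\T d.
\end{equation}
By \eqref{coercive}, for all sufficiently small $\epsilon$ this confines $x$ to a closed ball centered at $\hat x$ that does not depend on $\epsilon$ or $M$. Let $K$ bound $\sum_j|g_jd_j|$ on this ball. For $2\leq j\leq m$, the inequalities $\phi_j>0$ and $R\leq0$ give
\[
M_jd_j^2\leq K+M_{j-1}d_{j-1}^2.
\]
Since $M_1=0$, induction yields $d_j^2\leq(j-1)K/M$. Hence $x$ lies within distance $O(M^{-1/2})$ of $(x_1,\hat x_{-1})$. Because $U$ is Lipschitz on the ball, \eqref{sumC} implies
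\[
m\min_{i\in\cC}\phi_i(x)\leq\gamma_1+O(M^{-1/2})+\epsilon K,
\]
uniformly in $x$. Letting $M\to\infty$ and $\epsilon\to0$ shows that the infimum is $\gamma_1/m$. \hfill$\square$

\end{document}
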